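# A short proof of the formula and the continuity of the strong $\mathcal H_\infty$ norm for strongly stable delay differential algebraic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strongly exponentially stable delay differential algebraic equations (DDAEs) of index at most one. Gumussoy and Michiels showed that their strong $\mathcal H_\infty$ norm is the larger of the standard $\mathcal H_\infty$ norm and the strong norm of the asymptotic transfer function. They also showed that it is continuous on the set of strongly stable delays. We give a short, self-contained proof of both statements. One inequality in the formula follows by rounding the delays, and the other by passing to a convergent subsequence. Continuity is then immediate, since one side of the formula is upper semicontinuous and the other is lower semicontinuous.

## 1. Introduction

The $\mathcal H_\infty$ norm is a standard measure of performance in robust control. When a feedback loop contains delays and a high-frequency path, this norm can jump under an arbitrarily small change of the delays. Such loops are covered by the model

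$$
E\dot x(t)=A_0x(t)+\sum_{i=1}^m A_ix(t-\tau_i)+Bw(t),\qquad z(t)=Cx(t), \tag{1}
$$

where $x(t)\in\mathbb R^n$, the matrices are real, $E$ may be singular, and the delays $\tau_i$ are positive.

To account for the jumps, Gumussoy and Michiels (2020) introduced the *strong* $\mathcal H_\infty$ norm. Their main result, Theorem 12, assumes index at most one and strong exponential stability. It gives a formula for the strong norm and asserts its continuity in the delays. It also appears, with a proof along the same lines, as Theorem 4.5 of Gumussoy and Michiels (2011), and it is quoted from there by Appeltans and Michiels (2019). We know of no other proof.

That proof first treats the asymptotic transfer function by Kronecker's density theorem. It then identifies the frequencies at which a singular value meets a given level with the zeros of a determinant of Hamiltonian structure. The number and location of these zeros are controlled under delay perturbations. Two cases are distinguished, according to which term of the formula dominates, and one of them needs a further approximation by commensurate delays.

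We prove the same theorem, under the same assumptions, without these steps. Two observations make this possible.

1. If the frequency is chosen first and the delays afterwards, any prescribed phases can be produced *exactly*, by a delay change that vanishes as the frequency grows. This replaces both the density theorem and the commensurate approximation.
2. The formula can be proved before anything is known about continuity of the norms, and it then implies continuity. This removes the analysis of level sets.

Several ingredients have earlier sources. The large phase shift caused by a small delay at high frequency is the classical mechanism of destabilization by small delays; see Logemann et al. (1996). Proposition 4 is a sequential form of the high-frequency estimate of Gumussoy and Michiels, whose 2011 paper also notes that bounded frequency ranges cannot cause a discontinuity. Lemma 9 is a known consequence of strong stability; see Hale and Verduyn Lunel (2002) and Michiels (2011). We prove all of these facts in the form needed. Beyond elementary compactness and linear algebra, we use only Hurwitz's theorem, in Lemma 9.

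Section 2 shows the first observation on an example. Section 3 contains the assumptions and preliminaries, and Section 4 the theorem and its proof. Section 5 completes the example and Section 6 concludes. Lemma 9 is proved in Section 7.

### Notations

| Symbol | Meaning |
|---|---|
| $j$ | imaginary unit |
| $\mathbb R_0^+$ | strictly positive real numbers |
| $\vec\tau,\ \vec r$ | delay vectors in $(\mathbb R_0^+)^m$ |
| $e^{-\lambda\vec r}$ | the vector $(e^{-\lambda r_1},\dots,e^{-\lambda r_m})$ |
| $\mathcal K$ | the compact torus $\{\zeta\in\mathbb C^m:\lvert\zeta_1\rvert=\dots=\lvert\zeta_m\rvert=1\}$ |
| $\sigma_1(\cdot)$ | largest singular value |
| $\mathcal B(\vec\tau,\epsilon)$ | open ball with center $\vec\tau$ and radius $\epsilon$ |

## 2. Motivating example

Gumussoy and Michiels (2020) consider

$$
T(\lambda,\vec\tau)=\frac{\lambda+2}{\lambda\left(1-\frac14e^{-\lambda\tau_1}+\frac12e^{-\lambda\tau_2}\right)+1} \tag{2}
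$$

and report the $\mathcal H_\infty$ norm $2.6422$ at $\vec\tau=(1,2)$. On the imaginary axis, the modulus of the bracket would be smallest if the two exponentials were $1$ and $-1$. This never happens for the nominal delays.

It does happen at the frequency $2\pi k$, for a positive integer $k$, if the delays are $\vec r_k=(1,\,2+\frac1{2k})$. Then $\vec r_k\to(1,2)$, while

$$
T(2\pi jk,\vec r_k)=4\,\frac{2\pi jk+2}{2\pi jk+4}\longrightarrow4 .
$$

The lower bound in the general theorem is obtained in the same way.

## 3. Definitions and Assumptions

### Assumptions

Let the columns of $U$ and $V$ be bases of the left and right nullspaces of $E$. The first assumption is the index condition.

**Assumption 1.** $\det(U^TA_0V)\neq0$.

System (1), with $w\equiv0$, is *strongly exponentially stable* at $\vec\tau$ if it is exponentially stable for every delay vector in some neighborhood of $\vec\tau$. No common decay rate is required. Let $\mathcal S\subseteq(\mathbb R_0^+)^m$ be the set of all such $\vec\tau$. It is open by definition.

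**Assumption 2.** The nominal delays belong to $\mathcal S$. In particular, $\mathcal S$ is nonempty.

These are the two standing assumptions of Gumussoy and Michiels. As in their work, the $\mathcal H_\infty$ norm is defined for stable systems, so statements about the norms of (1) as functions of the delays refer to $\mathcal S$. Remark 8 treats other delays.

### Transfer functions

For $\zeta\in\mathbb C^m$ put $A(\zeta)=A_0+\sum_{i=1}^mA_i\zeta_i$. The characteristic matrix and the transfer function of (1) are

$$
\Delta(\lambda,\vec r)=\lambda E-A(e^{-\lambda\vec r}),\qquad T(\lambda,\vec r)=C\Delta(\lambda,\vec r)^{-1}B .
$$

If $\Delta(\lambda,\vec r)v=0$, then $e^{\lambda t}v$ solves the unforced equation. Exponential stability therefore gives

$$
\sup\{\Re(\lambda):\det\Delta(\lambda,\vec r)=0\}<0\qquad\text{for each }\vec r\in\mathcal S. \tag{3}
$$

In particular, $T(j\omega,\vec r)$ is defined and jointly continuous for $(\omega,\vec r)\in\mathbb R\times\mathcal S$.

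Complete $U$ and $V$ to nonsingular matrices $\mathbf U=[U^\perp\ U]$ and $\mathbf V=[V^\perp\ V]$, and write

$$
\mathbf U^TE\mathbf V=\begin{bmatrix}E_{11}&0\\0&0\end{bmatrix},\qquad
\mathbf U^TA(\zeta)\mathbf V=\begin{bmatrix}A_{11}(\zeta)&A_{12}(\zeta)\\A_{21}(\zeta)&A_{22}(\zeta)\end{bmatrix},
$$

$$
\mathbf U^TB=\begin{bmatrix}B_1\\B_2\end{bmatrix},\qquad C\mathbf V=[C_1\ \ C_2].
$$

The square matrix $E_{11}$ is nonsingular, since its size and its rank both equal the rank of $E$. Empty blocks are allowed, and an empty determinant equals $1$.

The *asymptotic transfer function* is

$$
T_a(\lambda,\vec r)=\mathbb T_a(e^{-\lambda\vec r}),\qquad\text{where}\quad\mathbb T_a(\zeta)=-C_2A_{22}(\zeta)^{-1}B_2 .
$$

By Lemma 9, $A_{22}(\zeta)$ is nonsingular for all $\zeta\in\mathcal K$. Hence $\mathbb T_a$ is defined and continuous on $\mathcal K$.

To compare $T$ with $T_a$, we divide the differential equations by $\lambda$. The polynomial matrix

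$$
M(\mu,\zeta)=\begin{bmatrix}E_{11}-\mu A_{11}(\zeta)&-\mu A_{12}(\zeta)\\-A_{21}(\zeta)&-A_{22}(\zeta)\end{bmatrix}
$$

is block triangular at $\mu=0$, and for $\lambda\ne0$ it satisfies

$$
M(\lambda^{-1},e^{-\lambda\vec r})=\begin{bmatrix}\lambda^{-1}I&0\\0&I\end{bmatrix}\mathbf U^T\Delta(\lambda,\vec r)\mathbf V. \tag{4}
$$

We need two facts about high frequencies.

**Lemma 3.** *For all $\vec\tau\in(\mathbb R_0^+)^m$, $\zeta\in\mathcal K$ and $\omega>0$, there is a delay vector $\vec r$ with*

$$
e^{-j\omega\vec r}=\zeta,\qquad \tau_i\le r_i<\tau_i+2\pi/\omega\quad(i=1,\dots,m).
$$

**Proof.** As $r_i$ runs through $[\tau_i,\tau_i+2\pi/\omega)$, the number $e^{-j\omega r_i}$ goes once around the unit circle. $\square$

**Proposition 4.** *Let Assumptions 1 and 2 hold. If real frequencies $\omega_k$ and delays $\vec r_k$ satisfy $|\omega_k|\to\infty$ and $e^{-j\omega_k\vec r_k}\to\zeta$, then $T(j\omega_k,\vec r_k)\to\mathbb T_a(\zeta)$.*

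**Proof.** Put $\mu_k=1/(j\omega_k)$, so that $\mu_k\to0$. Since $\zeta\in\mathcal K$, both diagonal blocks of $M(0,\zeta)$ are nonsingular. By (4) and the continuity of matrix inversion, $T(j\omega_k,\vec r_k)$ is defined for large $k$, and

$$
T(j\omega_k,\vec r_k)=[C_1\ \ C_2]\,M(\mu_k,e^{-j\omega_k\vec r_k})^{-1}\begin{bmatrix}\mu_kB_1\\B_2\end{bmatrix}
\longrightarrow[C_1\ \ C_2]\,M(0,\zeta)^{-1}\begin{bmatrix}0\\B_2\end{bmatrix}=\mathbb T_a(\zeta).\qquad\square
$$

## 4. Strong $\mathcal H_\infty$ Norm of Time-Delay Systems

**Definition 5** (Gumussoy and Michiels). For $G=T$ or $G=T_a$, the standard and the strong $\mathcal H_\infty$ norm are

$$
\|G(j\omega,\vec\tau)\|_\infty=\sup_{\omega\in\mathbb R}\sigma_1(G(j\omega,\vec\tau)),\qquad
|\!|\!|G(j\omega,\vec\tau)|\!|\!|_\infty=\lim_{\epsilon\to0+}\ \sup_{\vec r\in\mathcal B(\vec\tau,\epsilon)}\|G(j\omega,\vec r)\|_\infty .
$$

For small $\epsilon$ the ball lies in $(\mathbb R_0^+)^m$, and it lies in $\mathcal S$ if $\vec\tau\in\mathcal S$. The limit exists in $[0,\infty]$ by monotonicity.

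We begin with the asymptotic transfer function.

**Proposition 6.** *Under Assumptions 1 and 2, for every $\vec\tau\in(\mathbb R_0^+)^m$,*

$$
|\!|\!|T_a(j\omega,\vec\tau)|\!|\!|_\infty=a:=\max_{\zeta\in\mathcal K}\sigma_1(\mathbb T_a(\zeta)).
$$

**Proof.** By Lemma 3, the vectors $e^{-j\omega\vec r}$ with $\omega\in\mathbb R$ and $\vec r\in\mathcal B(\vec\tau,\epsilon)$ fill out $\mathcal K$, however small $\epsilon$ is. So the supremum over the ball in Definition 5 equals $a$. $\square$

We can now prove the main theorem.

**Theorem 7** (Gumussoy and Michiels). *Let Assumptions 1 and 2 hold. For every $\vec\tau\in\mathcal S$, the strong $\mathcal H_\infty$ norm of (1) is finite and satisfies*

$$
|\!|\!|T(j\omega,\vec\tau)|\!|\!|_\infty=\max\big(\|T(j\omega,\vec\tau)\|_\infty,\ |\!|\!|T_a(j\omega,\vec\tau)|\!|\!|_\infty\big). \tag{5}
$$

*Moreover, it is a continuous function of $\vec\tau\in\mathcal S$.*

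**Proof.** The function $g(\omega,\vec r)=\sigma_1(T(j\omega,\vec r))$ is continuous on $\mathbb R\times\mathcal S$. Put $h(\vec r)=\sup_\omega g(\omega,\vec r)$, and let $N(\vec\tau)$ be the left side of (5). By Proposition 6, formula (5) reads $N=\max(h,a)$.

*Lower bound.* Every ball contains its center, so $N(\vec\tau)\ge h(\vec\tau)$. Let $\zeta\in\mathcal K$ attain the maximum $a$. Lemma 3 with $\omega=k$ gives delays $\vec r_k\to\vec\tau$ with $e^{-jk\vec r_k}=\zeta$. By Proposition 4, $g(k,\vec r_k)\to a$. Each ball around $\vec\tau$ contains $\vec r_k$ for all large $k$, so $N(\vec\tau)\ge a$.

*Upper bound.* By Definition 5, there are $\vec r_k\to\vec\tau$ and $\omega_k\in\mathbb R$ with $g(\omega_k,\vec r_k)\to N(\vec\tau)$ in $[0,\infty]$. Pass to a subsequence along which

$$
\omega_k\to\omega_*\in[-\infty,\infty],\qquad e^{-j\omega_k\vec r_k}\to\zeta_*\in\mathcal K .
$$

If $\omega_*$ is finite, the continuity of $g$ gives $N(\vec\tau)=g(\omega_*,\vec\tau)\le h(\vec\tau)$. Otherwise Proposition 4 gives $N(\vec\tau)=\sigma_1(\mathbb T_a(\zeta_*))\le a$. Either way $N(\vec\tau)$ is finite, and (5) follows.

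*Continuity.* By (5), $N$ is the supremum of the constant $a$ and the continuous functions $g(\omega,\cdot)$, $\omega\in\mathbb R$. Hence it is lower semicontinuous. If $N(\vec\tau)<c$, then $\sup h<c$ on some open ball around $\vec\tau$. This ball is a neighborhood of each of its points, so $N<c$ throughout it by Definition 5. Hence $N$ is also upper semicontinuous. $\square$

**Remark 8.** Some restriction on the delays is necessary. The system $\dot x(t)=-x(t-\tau)+w(t)$, $z=x$, is strongly stable for $0<\tau<\pi/2$, but $|T(j,\tau)|=|j+e^{-j\tau}|^{-1}\to\infty$ as $\tau\to\pi/2$.

One may, however, use the suprema in Definition 5 at unstable delays too. Under Assumptions 1 and 2, Theorem 7 then holds on the set $\mathcal D\supseteq\mathcal S$ of all positive delay vectors with no characteristic root on the imaginary axis. The proof is unchanged once $\mathcal D$ is known to be open. To see that it is, suppose $\vec r_k\to\vec\tau\in\mathcal D$ and $\det\Delta(j\omega_k,\vec r_k)=0$. A subsequence as above gives either $\det\Delta(j\omega_*,\vec\tau)=0$ or, by (4), $\det M(0,\zeta_*)=0$. Both are impossible.

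## 5. Numerical Example

The transfer function (2) has the realization

$$
\dot x_1(t)=-x_2(t)+2w(t),\qquad
0=x_1(t)-x_2(t)+\tfrac14x_2(t-\tau_1)-\tfrac12x_2(t-\tau_2)+w(t),
$$

with $z=x_2$, which satisfies Assumption 1. Put $d(\zeta)=1-\frac14\zeta_1+\frac12\zeta_2$. The characteristic equation is $\lambda\,d(e^{-\lambda\vec\tau})+1=0$.

Zero is not a root, and elsewhere in the closed right half plane $\Re\big(d(e^{-\lambda\vec\tau})+1/\lambda\big)\ge\frac14$. For small $\delta>0$ we have $|d(e^{-\lambda\vec\tau})|\ge\frac18$ on $\Re(\lambda)\ge-\delta$, so the roots in that half plane satisfy $|\lambda|\le8$ and are finite in number. Thus the supremum in (3) is negative for all positive delays. Under Assumption 1 this is equivalent to exponential stability (Michiels and Gumussoy, 2020, Proposition 1), so $\mathcal S=(\mathbb R_0^+)^2$.

Here $\mathbb T_a=1/d$, and $a=4$ is attained at $\zeta=(1,-1)$. By Theorem 7, the strong norm is the continuous function $\max(\|T(j\omega,\vec\tau)\|_\infty,4)$. The delays $\vec r_k$ of Section 2 are those supplied by Lemma 3 for this $\zeta$ and $\omega=2\pi k$. For $k=1,10,100$ they give the gains $3.5411$, $3.9939$ and $3.9999$.

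## 6. Concluding Remarks

For strongly exponentially stable DDAEs of index at most one, we derived the formula for the strong $\mathcal H_\infty$ norm directly from its definition, and continuity from the formula. The two terms in (5) correspond to the two possible behaviors of a maximizing sequence of frequencies. At a finite limiting frequency, a vanishing delay perturbation has no effect. At infinite frequency, it can produce any combination of phases.

## References

Appeltans, P. and Michiels, W. (2019). A pseudo-spectra based characterisation of the robust strong H-infinity norm of time-delay systems with real-valued and structured uncertainties. arXiv:1909.07778.

Avellar, C.E. and Hale, J.K. (1980). On the zeros of exponential polynomials. *Journal of Mathematical Analysis and Applications*, 73, 434–452.

Gumussoy, S. and Michiels, W. (2011). Fixed-order H-infinity control for interconnected systems using delay differential algebraic equations. *SIAM Journal on Control and Optimization*, 49(5), 2212–2238. arXiv:2003.09252.

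Gumussoy, S. and Michiels, W. (2020, arXiv posting). On the sensitivity of the $\mathcal H_\infty$ norm of systems described by delay differential algebraic equations. arXiv:2003.04695.

Hale, J.K. and Verduyn Lunel, S.M. (2002). Strong stabilization of neutral functional differential equations. *IMA Journal of Mathematical Control and Information*, 19, 5–23.

Logemann, H., Rebarber, R., and Weiss, G. (1996). Conditions for robustness and nonrobustness of the stability of feedback systems with respect to small delays in the feedback loop. *SIAM Journal on Control and Optimization*, 34(2), 572–600.

Michiels, W. (2011). Spectrum based stability analysis and stabilization of systems described by delay differential algebraic equations. *IET Control Theory and Applications*, 5(16), 1829–1842.

Michiels, W. and Gumussoy, S. (2020, arXiv posting). Eigenvalue based algorithms and software for the design of fixed-order stabilizing controllers for interconnected systems with time-delays. arXiv:2003.05496.

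## 7. A technical lemma

The following lemma ensures that $T_a$ is defined on the imaginary axis. The original proof takes the corresponding bound on $A_{22}^{-1}$ from strong stability theory. We include a direct proof so that Theorem 7 does not depend on that theory. It relies on (3), (4) and Lemma 3, and uses a translation argument that is standard for exponential polynomials; compare Avellar and Hale (1980).

We use Hurwitz's theorem in this form. If analytic functions $f_k$ on the open unit disc converge uniformly to $f\not\equiv0$, and $f(0)=0$, then for all large $k$ there are zeros $s_k$ of $f_k$ with $s_k\to0$.

**Lemma 9.** *Under Assumptions 1 and 2, $A_{22}(\zeta)$ is nonsingular for every $\zeta\in\mathcal K$.*

**Proof.** Suppose that $\det A_{22}(\zeta)=0$ for some $\zeta\in\mathcal K$. Since $\mathcal S$ is open and nonempty, Lemma 3 gives $\vec r\in\mathcal S$ and $\omega_0>0$ with $e^{-j\omega_0\vec r}=\zeta$. We keep this $\vec r$ fixed.

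By compactness of $\mathcal K$, there are positive integers $p_1<p_2<\cdots$ such that $e^{-jp_k\vec r}$ converges. The frequencies $\omega_k=\omega_0+p_{2k}-p_k$ then satisfy $\omega_k>k$ and $e^{-j\omega_k\vec r}\to\zeta$. Since $M$ is polynomial, the functions

$$
f_k(s)=\det M\big((s+j\omega_k)^{-1},\,e^{-(s+j\omega_k)\vec r}\big)
$$

are analytic for $|s|<1$ and converge there uniformly to the entire function

$$
f(s)=\det E_{11}\cdot\det\big(-A_{22}(\zeta_1e^{-sr_1},\dots,\zeta_me^{-sr_m})\big).
$$

We have $f(0)=0$. As $s\to+\infty$ along the real axis, $f(s)\to\det E_{11}\cdot\det(-U^TA_0V)\ne0$, so $f\not\equiv0$.

Hurwitz's theorem gives zeros $s_k\to0$ of $f_k$. By (4), the numbers $s_k+j\omega_k$ are characteristic roots for the fixed delays $\vec r\in\mathcal S$. Their real parts tend to zero, which contradicts (3). $\square$
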